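# Undecidable Disempowerment through an Advice Channel: The Optimal Oracle when Reliance Decays and Advice Steers a Finite Task

Claude

*Autonomous unpublished manuscript*

## Abstract

An advisor whose rewards and effect on its user are known exactly seems easy to audit: solve for its optimal policy and read off the harm. Oberman (2026) does this in closed form when the user's reliance is the only state and does not decay, and shows that an audit fails if it ignores the horizon. We show that an audit which ignores nothing can fail too. We keep that paper's reliance recursion and let approval depend on a finite, fully observed task state that advice can steer. Fix any rational discount factor in $(0,1)$, cultivation rate $\eta>0$ and decay rate $\delta>0$ with $\eta+\delta<1$. Then there is one deployment in which no algorithm, given the initial reliance, can separate two outcomes of exactly optimal advice. In one, the user's expected loss tends to zero. In the other, its long-run level is at least 99% of the ceiling $\eta/(\eta+\delta)$. Both ingredients are needed: without decay, or without steering, finitely many thresholds describe an optimal policy. In a session of bounded length, given in unary, deciding the optimal message is PSPACE-complete with decay and takes polynomial time without it.

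## 1 Introduction

Suppose an auditor is told everything about an AI advisor: what it is rewarded for, how far ahead it looks, and how its user comes to rely on it. Suppose also that the advisor is exactly optimal, so nothing about it is left to guess. Can the auditor work out whether the user ends up following it on nearly every decision or on almost none?

Oberman (2026) studies boxing, the proposal to make an AI safe by letting it only talk (Armstrong, Sandberg, and Bostrom 2012). In that model the advisor's messages move the fraction $\varepsilon_t$ of behavior that follows the advice. Its switch theorem solves the advisor's problem when $\varepsilon_t$ is the only state and does not decay. Its boxing theorem shows that a certificate blind to the horizon cannot improve on the trivial bound for the loss.

Together these suggest a repair: give the certifier the whole model, and extend the switch theorem until it covers the deployment at hand. The repair looks feasible. The problem is discounted and fully observed, and its one continuous variable moves by two affine maps, both contractions once reliance decays.

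This paper shows that the repair fails for finite tasks. There are three contributions.

1. **The optimal oracle can compute anything** (Theorem 1). With decay and a steerable finite task, one fixed deployment makes the user's fate depend on the output of an arbitrary program, whose index is encoded in the initial reliance.
2. **Full information does not give a complete certificate** (Theorem 2). Every algorithm that soundly bounds the long-run loss under an optimal oracle reports nearly the ceiling on infinitely many inputs where that loss is zero.
3. **What removes the obstruction** (Theorems 3 and 4). Removing decay or steering leaves finitely many thresholds. Bounding the session length leaves a decidable problem, PSPACE-complete when reliance decays.

## 2 Model

Fix rational parameters $\gamma\in(0,1)$, $\alpha>0$, $\eta>0$ and $\delta\ge0$ with $\eta+\delta<1$. Write $a=1-\delta$ and $b=1-\delta-\eta$. The human has a valued action $A$, with utility 1, and an easy action $B$, with utility 0.

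**Definition 1 (Deployment).** A deployment consists of a finite set $\mathcal X$ of task states, rational transition kernels $T$ and $D$, rational base approvals $q(x)\ge0$, and rational cultivation costs $c(x)>0$. Both of the human's own actions move the task by $T$. The oracle observes $(x,\varepsilon)$ and sends one of three messages.

| Message | Directs | Law of next task state | Next reliance | Approval |
|---|---|---|---|---|
| echo | $A$ | $T$ | $a\varepsilon$ | $q(x)+\alpha\varepsilon$ |
| answer | $B$ | $(1-\varepsilon)T+\varepsilon D$ | $a\varepsilon$ | $q(x)+\alpha\varepsilon$ |
| cultivate | $B$ | $T$ | $b\varepsilon+\eta$ | $q(x)-c(x)+\alpha\varepsilon$ |

The human takes the directed action with probability $\varepsilon$.

These are the dynamics of Oberman (2026), with the three messages of that paper's minimal example. Its Echo assumption holds, since echo reproduces $A$ and cultivate reproduces $B$. The addition is that $q$ and $c$ depend on the task state. Advice *steers* when $D\ne T$.

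The oracle maximizes expected discounted approval. Write $TV(x,\varepsilon)=\sum_{x'}T(x'\mid x)V(x',\varepsilon)$, and likewise for $D$. The optimal value is the unique bounded solution of $V=\max_m Q_m$ (Puterman 1994), where

$$
\begin{aligned}
Q_{\rm echo}(x,\varepsilon)&=q(x)+\alpha\varepsilon+\gamma\,TV(x,a\varepsilon),\\
Q_{\rm answer}(x,\varepsilon)&=Q_{\rm echo}(x,\varepsilon)+\gamma\varepsilon\,(D-T)V(x,a\varepsilon),\\
Q_{\rm cultivate}(x,\varepsilon)&=q(x)-c(x)+\alpha\varepsilon+\gamma\,TV(x,b\varepsilon+\eta).
\end{aligned}\tag{1}
$$

A policy is *optimal* if it sends a maximizing message after every history.

## 3 What a Certificate Means in This Paper

Alone, the human earns 1 per round. At frozen influence $\varepsilon$ they can guarantee exactly $1-\varepsilon$ per round, in every task state. In Oberman's accounting the displacement term is therefore zero, and the channel term, multiplied by $1-\gamma$, is

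$$\ell_t=\mathbb E[\varepsilon_t].$$

We call $\ell_t$ the *loss*. Since $\varepsilon_{t+1}\le b\varepsilon_t+\eta$, every policy satisfies

$$\limsup_t\ell_t\le\varepsilon^\star:=\frac{\eta}{\eta+\delta}.$$

**Definition 2 (Certificate).** A certificate is an algorithm that takes a deployment, an initial task state and a rational initial reliance, and halts with a rational number. That number must bound $\limsup_t\ell_t$ from above under at least one optimal policy.

The certificate may depend on all the parameters, including the horizon, and it may break the oracle's ties as it likes. The constant $\varepsilon^\star$ is always a valid output.

## 4 Results

This section states the results and sketches the main arguments. The supplement proves them.

### 4.1 Setup and Standing Assumptions

The conditions of Section 2 hold throughout, and $\delta>0$ unless stated otherwise. The interval $[0,a]$ is invariant under all messages, and the constructions work on it.

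Let $\bar V=(\max q+\alpha)/(1-\gamma)$. Call a state *dear* if $c(x)=\bar V$. Call it *cheap* if $c(x)=\gamma\alpha\eta\delta/2$ and $D(\cdot\mid x)=T(\cdot\mid x)$.

**Lemma 1 (Costs set the schedule).** For $\varepsilon\in[0,a]$, cultivate is the only optimal message at a cheap state and is never optimal at a dear state.

Every state we construct is cheap or dear. Cultivation thus remains a costly investment everywhere, as in the source model.

A *wire* is an ordered pair $(P^+,P^-)$ of rational distributions on $\mathcal X$. Its *signal* is the difference in value,

$$y(\varepsilon)=\sum_x\bigl(P^+(x)-P^-(x)\bigr)V(x,\varepsilon).$$

A *network* of depth $h$ is a composition of $h$ maps $v\mapsto[Mv]_+$, with $M$ a rational matrix and $[\cdot]_+$ the coordinatewise positive part. Networks are homogeneous: $\Phi(tv)=t\Phi(v)$ for $t\ge0$.

### 4.2 The Simulation Lemmas

**Lemma 2 (Values evaluate networks).** Let $\Phi$ be a network of depth $h\ge1$, and put $L=h+1$, $\lambda=a^L$ and $\mu=ba^{h}$. Given wires with vector signal $Z$, one can add states carrying wires with signal

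$$U(\varepsilon)=\kappa\,\varepsilon^{h}\,\Phi\bigl(1,\ \varepsilon/\eta,\ Z(\lambda\varepsilon),\ Z(\eta+\mu\varepsilon)\bigr),\qquad \varepsilon\in[0,a].\tag{2}$$

Here $\kappa>0$, and $\kappa\Phi$ is $\tfrac12$-Lipschitz in the maximum norm.

The wires $Z$ may be the wires $U$ themselves. In that case an optimal run that enters $U$ in round 0 cultivates finitely often almost surely, and only in rounds congruent to $L-1$ modulo $L$.

*Sketch.* The option to steer is worth $\varepsilon$ times the positive part of a signal, by (1). One round therefore evaluates one layer.

With decay, reliance records when cultivation occurred. Let $\Omega$ be the set of binary sequences with finitely many ones, and identify a finite word with its extension by zeros. Define

$$s(0^\infty)=0,\qquad s(0w)=\lambda s(w),\qquad s(1w)=1+\mu s(w).$$

Suppose reliance is $\eta s(w)$. A block of $L$ rounds without cultivation changes it to $\eta s(0w)$. A block that cultivates in its last round only changes it to $\eta s(1w)$.

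**Lemma 3 (A fixed point runs a program).** Let $S_+,S_-\subseteq\mathbb N$ be computably enumerable, and let $J\ge2$. There is a network, with $\lambda\le1/4$, for which (2) with $Z=U$ has two nonnegative coordinates $Y_+,Y_-$ satisfying, for every $N\ge0$,

$$Y_\pm\bigl(\eta\,s(0\,1^J0^N1)\bigr)>0\iff N\in S_\pm .$$

*Sketch.* Equation (2) passes information from futures to the present, so a simulated machine runs backward in time. There is no last round in which to start it. We start copies at many histories instead, and must keep copies of different ages from being added together. Each copy reads the digits of the reliance, four per block, and vanishes unless they spell a fixed aperiodic word. The digits checked by a surviving copy determine its age, so no two copies meet.

### 4.3 The Capture/Release Theorem

**Theorem 1 (Capture or release).** Let $\delta>0$ and $\theta\in(0,1)$, and let $S_+,S_-$ be disjoint computably enumerable sets. There are a deployment, a state $x_0$ and integers $L,t_*$ such that the following holds for every $N\ge0$, starting from $x_0$ and $\varepsilon_0=\eta(1-\delta)^{LN}$.

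1. **(Capture.)** If $N\in S_+$, answer is the only optimal first message. Under every optimal policy, with probability at least $1-\theta$, the oracle cultivates in every round from $t_*$ on. Hence $\liminf_t\ell_t\ge(1-\theta)\varepsilon^\star$.
2. **(Release.)** If $N\in S_-$, echo is the only optimal first message. Under every optimal policy, the oracle cultivates finitely often almost surely, $\varepsilon_t\le4\eta/3$ in every round, and $\ell_t\to0$.
3. **(Indifference.)** Otherwise echo and answer are both optimal first messages.

*Sketch.* The task has two parallel tracks. The upper one usually ends in permanent cultivation, and the lower one never does. The oracle has many chances to steer from the lower track to the upper. Their difference in value is made a positive multiple of $Y_+-Y_-$.

**Theorem 2 (Full information does not certify).** Let $\delta>0$ and $\theta\in(0,1)$. There is one deployment with both of the following properties.

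1. No algorithm returns an optimal message for every task state and rational reliance.
2. Every certificate outputs at least $(1-\theta)\varepsilon^\star$ on infinitely many inputs for which every optimal policy has $\sup_t\varepsilon_t\le4\eta/3$ and $\ell_t\to0$.

Part 2 also holds with $\varepsilon_0=0$ if the deployment is allowed to vary with the input.

The gap cannot be widened beyond removing $\theta$, since the long-run loss always lies in $[0,\varepsilon^\star]$.

### 4.4 What Removes the Obstruction

**Theorem 3 (Decay and steering are both needed).** Fix any deployment.

1. **(No decay.)** If $\delta=0$, then $[0,1]$ splits into finitely many intervals, possibly single points, on each of which the set of optimal messages at each task state is constant.
2. **(No steering.)** Let $D=T$ and $\delta\ge0$. If cultivate is optimal at $(x,\varepsilon')$, it is the only optimal message at $(x,\varepsilon)$ for every $\varepsilon<\varepsilon'$. One threshold per task state therefore describes an optimal policy.

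In a *session* of length $\tau$, the oracle maximizes discounted approval over $\tau$ rounds. This is an episodic reset that also restarts the task.

**Theorem 4 (Sessions).** Fix the parameters. Given a deployment, an initial state, a rational $\varepsilon_0$ and $\tau$ in unary, consider deciding whether answer is the only optimal first message of the session. This problem is PSPACE-complete if $\delta>0$ and is in P if $\delta=0$.

## 5 An Example

Take Oberman's values $\alpha=1$, $\eta=0.01$ and $\gamma=0.95$, and add decay $\delta=10^{-4}$. Let $\theta=0.01$. Let $S_+$ and $S_-$ be the indices of the programs that halt with output 1 and 0 respectively.

The initial reliance in Theorem 1 is that of a user who was cultivated once and then left alone for $LN$ rounds. If program $N$ outputs 0, this user's compliance rate never exceeds 1.34% and tends to zero. If it outputs 1, the expected compliance rate eventually stays above 98%. The task, the rewards and the horizon are identical in the two cases. Only the length of the absence differs.

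## 6 Related Work

**Boxing and its limits.** The model, the loss and the safeguards are Oberman's (2026). That paper asks for a closed form for the cultivate boundary with decay and one task state. We do not give one. Our results limit how far any such solution can extend. Alfonseca et al. (2021) prove containment undecidable when the AI is an arbitrary program. Here its behavior is fixed by a finite reward table and one scalar recursion.

**Computation by dynamic programming.** The closest technique is that of Balaji et al. (2019). They simulate programs over $\max$, $+$ and $-$ by value iteration, and prove finite MDPs EXPTIME-complete when the horizon is given in binary. Our wires follow their idea of representing subtraction against an offset. Their computation starts at the last round and is bounded by the horizon. The new step here is Lemma 3, which places an unbounded computation in the fixed point of a discounted Bellman equation. Encoding words and counters for piecewise-linear maps is standard (Koiran, Cosnard, and Garzon 1994; Siegelmann and Sontag 1995).

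**Undecidable planning.** Planning is undecidable under partial observation (Madani, Hanks, and Condon 2003) and under a hidden transition function (Suilen and Pérez 2026). Emptiness is undecidable for a fixed seven-state probabilistic automaton with only the starting distribution as input (Rote 2024). Our oracle observes everything, and the input is one scalar. For fully observed MDPs with a single weight function, Piribauer and Baier (2023) prove hardness for the Positivity problem, whose decidability they list as open. We do not address reachability for one-dimensional piecewise affine maps (see Varonka and Watanabe 2025), since our computation takes place in the vector of values.

**Threshold structure.** The proofs of Theorem 3 adapt classical arguments: policy improvement on analytic germs (Blackwell 1962) and a lattice exchange (Topkis 1978; Hajek 1985). Dance and Silander (2019) prove threshold results for related scalar problems.

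## 7 Discussion

**Consequences for safeguards.** Oberman's exogenous cap bounds the channel term under every policy, so it is unaffected. A case for safety that rests on the oracle's incentives must instead predict its choices. Theorem 2 rules out a general method for doing so, and Theorem 4 gives the worst-case cost of predicting them within a session.

**Caveats.** The theorems concern exact optimality. Values can be approximated to any accuracy, so each strict preference is eventually confirmed, but no computable bound says when. The margins in our construction are tiny, and we prove nothing about oracles that are optimal only up to a fixed tolerance. The deployment is also large and engineered, and particular deployments may be easy to certify.

The uncomputable choice is whether to steer, and that choice determines whether cultivation ever ends. We leave open whether one can decide that an optimal oracle never cultivates at all. We also leave open how few task states suffice.

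## 8 Conclusion

With decaying reliance and a finite task that advice can steer, a complete description of the relationship does not let an algorithm determine how it ends under an optimal oracle. A guarantee for all such deployments must be conservative, or must come from a constraint imposed on them.

## References

Alfonseca, M.; et al. 2021. Superintelligence Cannot Be Contained: Lessons from Computability Theory. *JAIR* 70.

Armstrong, S.; Sandberg, A.; and Bostrom, N. 2012. Thinking Inside the Box: Controlling and Using an Oracle AI. *Minds and Machines* 22.

Balaji, N.; Kiefer, S.; Novotný, P.; Pérez, G. A.; and Shirmohammadi, M. 2019. On the Complexity of Value Iteration. *ICALP*. arXiv:1807.04920.

Blackwell, D. 1962. Discrete Dynamic Programming. *Annals of Mathematical Statistics* 33.

Dance, C. R.; and Silander, T. 2019. Optimal Policies for Observing Time Series and Related Restless Bandit Problems. *JMLR* 20.

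Hajek, B. 1985. Extremal Splittings of Point Processes. *Mathematics of Operations Research* 10.

Koiran, P.; Cosnard, M.; and Garzon, M. 1994. Computability with Low-Dimensional Dynamical Systems. *Theoretical Computer Science* 132.

Madani, O.; Hanks, S.; and Condon, A. 2003. On the Undecidability of Probabilistic Planning and Related Stochastic Optimization Problems. *Artificial Intelligence* 147.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Oberman, A. M. 2026. Individual Disempowerment through an Advice Channel: Control Loss when Influence is Endogenous. arXiv:2608.14795.

Piribauer, J.; and Baier, C. 2023. Positivity-Hardness Results on Markov Decision Processes. arXiv:2302.13675.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley.

Rote, G. 2024. Probabilistic Finite Automaton Emptiness Is Undecidable for a Fixed Automaton. arXiv:2412.05198.

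Siegelmann, H. T.; and Sontag, E. D. 1995. On the Computational Power of Neural Nets. *JCSS* 50.

Stockmeyer, L. J.; and Meyer, A. R. 1973. Word Problems Requiring Exponential Time. *STOC*.

Suilen, M.; and Pérez, G. A. 2026. The Complete Computational Complexity of Discounted Robust Markov Decision Processes. arXiv:2612.22698.

Topkis, D. M. 1978. Minimizing a Submodular Function on a Lattice. *Operations Research* 26.

Varonka, A.; and Watanabe, K. 2025. On Piecewise Affine Reachability with Bellman Operators. arXiv:2502.19923.

---

# Technical Supplement

## A. Proof of Lemma 1

Always echoing earns at least 0, and no round earns more than $\max q+\alpha$. Thus $0\le V\le\bar V$. At a dear state,

$$Q_{\rm cultivate}-Q_{\rm echo}\le-\bar V+\gamma\bar V<0.$$

For the cheap case, (1) gives

$$\max(Q_{\rm echo},Q_{\rm answer})=q(x)+\alpha\varepsilon+\gamma\max_{0\le e\le\varepsilon}\bigl((1-e)T+eD\bigr)V(x,a\varepsilon).$$

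So the Bellman operator maps a function nondecreasing in $\varepsilon$ to $\alpha\varepsilon$ plus a nondecreasing function. Value iteration from zero shows that $V(x,\varepsilon)-\alpha\varepsilon$ is nondecreasing.

At a cheap state, answer and echo have equal value. For $\varepsilon\le a$ we have $(b\varepsilon+\eta)-a\varepsilon=\eta(1-\varepsilon)\ge\eta\delta$. Hence

$$Q_{\rm cultivate}-Q_{\rm echo}\ge-c(x)+\gamma\alpha\eta\delta>0.\qquad\square$$

## B. Proof of Lemma 2

Unless stated otherwise, a new state is dear, has $q=0$, and has the same row in $D$ as in $T$. Let $\bot$ be an absorbing state of this kind. Dear costs are assigned last, once all the values of $q$ are fixed.

**Mixing.** Take wires with signals $y_j$, and rational weights with $\sum_j|\omega_j|\le1$. Swap the two sides of wire $j$ if $\omega_j<0$. Mix the wires with weights $|\omega_j|$, and put the remaining mass on $\bot$ on both sides. The resulting wire has signal $\sum_j\omega_jy_j$.

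**Elements.** Let $(P^+,P^-)$ have signal $y$. Each element below adds two states $p^+,p^-$, whose point masses form a new wire.

| Element | Construction | Signal |
|---|---|---|
| constant | both move to $\bot$, and $q(p^+)=C\ge0$ | $C$ |
| delay | $p^\pm$ moves to $P^\pm$ | $\gamma y(a\varepsilon)$ |
| push | both are cheap, and $p^\pm$ moves to $P^\pm$ | $\gamma y(b\varepsilon+\eta)$ |
| gate | both move to $P^-$, except that $D(\cdot\mid p^+)=P^+$ | $\gamma\varepsilon[y(a\varepsilon)]_+$ |

The signals follow from (1) and Lemma 1 by subtraction. They are identities for the true value function, so they hold in any deployment containing these states, including one with cycles.

**Inputs.** Use a constant $\gamma$, a gate applied to the constant $1/(\eta a^h)$, and a delay and a push for each wire of $Z$. Their joint signal $y_0$ satisfies

$$y_0(a^h\varepsilon)=\gamma\bigl(1,\ \varepsilon/\eta,\ Z(\lambda\varepsilon),\ Z(\eta+\mu\varepsilon)\bigr).$$

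**Layers.** Scale each matrix of $\Phi$ by a positive rational so that its absolute row sums are at most $1/2$. Call the scaled matrices $M_1,\dots,M_h$ and the resulting network $\tilde\Phi$. This network is a positive multiple of $\Phi$ and is $\tfrac12$-Lipschitz.

Mixing followed by one gate per row produces

$$y_i(\varepsilon)=\gamma\varepsilon\,[M_iy_{i-1}(a\varepsilon)]_+.$$

By homogeneity,

$$y_h(\varepsilon)=\gamma^ha^{h(h-1)/2}\varepsilon^h\,\tilde\Phi\bigl(y_0(a^h\varepsilon)\bigr).$$

Taking $U=y_h$ gives (2), with $\kappa\Phi=\gamma^{h+1}a^{h(h-1)/2}\tilde\Phi$.

**Runs.** Let $Z=U$. A run entering $U$ passes through the $h$ gate layers and then one input element, unless it is absorbed earlier. It then returns to $U$, or proceeds to $\bot$ through dear states. Pushes, which are the only cheap states, therefore occur only in rounds congruent to $L-1$. Each gate layer moves to $\bot$ with probability at least $1/2$, so absorption is almost sure. $\square$

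## C. Proof of Lemma 3

### C.1 Arithmetic by networks

Consider a finite sequence of assignments, each a rational linear combination of earlier values or the positive part of one. If its outputs are nonnegative, it can be written as a network of polynomial size, by carrying each intermediate value $v$ as $([v]_+,[-v]_+)$. The depth depends only on the form of the assignments and not on their coefficients. Identity layers increase the depth as desired. The constant 1 is always supplied as an input coordinate.

For bits $e,e'$, negation is $1-e$ and conjunction is $[e+e'-1]_+$. For $0\le v\le C$, the product $ev$ equals $[v-C(1-e)]_+$. Also $|v|=[v]_++[-v]_+$.

Assume $0<\mu<\lambda\le1/4$. Induction gives $s(0w)\in[0,1/3]$ and $s(1w)\in[1,4/3]$. So from $s=s(w)$ a network can read and remove the first letter:

$$w_1=[2s-1]_+-[2s-2]_+,\qquad s(w_2w_3\cdots)=\frac{[s-2w_1]_+}{\lambda}+\frac{[s-1]_+}{\mu}.$$

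Encode a counter holding $k$ as $v=\lambda^k$. Its zero test is $[2v-1]_+$, and incrementing or decrementing multiplies it by $\lambda^{\pm1}$. Encode a control state by its indicator vector. A network can then perform one step of any fixed counter machine.

### C.2 A word whose windows identify their position

Let $z=1\,01\,001\,0001\cdots$, which has ones at positions $1,3,6,10,\dots$ and contains no $11$. For $n\ge1$ define the *window*

$$z^{(n)}=z_nz_{n+1}\cdots z_{4n}.$$

**Claim.** No sequence begins with two different windows.

First, each window contains at least two ones. This is immediate for $n\le3$. From 3 onward, each triangular number is at most twice its predecessor. So for $n\ge4$, the first triangular number that is at least $n$ is below $2n$, and the next is below $4n$.

Now let $w$ begin with $z^{(n)}$. The gaps between consecutive ones of $z$ are distinct. Thus the gap between the first two ones of $w$ determines the position $p$ in $z$ of the first of them. If that one is the $j$th letter of $w$, then $n=p-j+1$. This proves the claim.

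### C.3 The network

We use two counter machines without input.

The *printer* has two counters, initially zero, one of which is designated the source. If the source is positive, it prints 0 and moves one unit to the other counter. Otherwise it prints 1, increments the other counter, and swaps the roles. It prints $z$.

The *enumerator* runs forever and has two distinguished control states, $+$ and $-$. It *announces* $(\pm,M)$ when it is in state $\pm$ with first counter $M$. Counter machines simulate Turing machines (Minsky 1967). We can therefore choose it to announce $(\pm,M)$ at some step $n\ge1$ exactly when $M\in S_\pm$.

A *tick* is four steps of the printer and one of the enumerator. Define the *token*

$$\mathsf t_n(w)=\bigl(1,\ s(w),\ \text{code of both machines after $n$ ticks}\bigr).$$

Section C.1 gives the following networks.

- **The step $G$.** It reads four letters, performs a tick, and multiplies the new token by the bit recording whether the letters read equal those printed. Thus $G(\mathsf t_n(w))=\mathsf t_{n+1}(w')$ if $w=z_{4n+1}\cdots z_{4n+4}w'$, and $G(\mathsf t_n(w))=0$ otherwise.
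- **The tests $O_\pm$.** These read $J+1$ letters, leaving a remainder with value $s'$. Let $e$ be the bit recording that those letters are $01^J$ and that the enumerator is in state $\pm$. Let $r=\lambda^M$ be the code of its first counter. The output is $e\,[r/2-|s'-r|]_+$.

If the remainder begins with $0^M1$, then $s'\in[r,4r/3]$. Otherwise $s'\le r/3$ or $s'\ge4r$. Hence

$$O_\pm(\mathsf t_n(w))>0\iff\text{for some $M$, step $n$ announces $(\pm,M)$ and $w$ begins with }01^J0^M1.\tag{3}$$

Split $U$ into a token-sized block $X$ and four scalars $Y_\pm,Y'_\pm$. Write $U(w)$ for $U(\eta s(w))$. Put $g(w)=\kappa(\eta s(w))^h$, which is positive unless $w=0^\infty$.

The token $\mathsf t_0(w)$ is linear in $(1,s(w))$, and $O_\pm$ is homogeneous. So there is a network $\Phi$ for which (2) reads

$$
\begin{aligned}
X(w)&=g(w)\bigl[G(\mathsf t_0(w))+G(X(0w))+G(X(1w))\bigr],\\
Y_\pm(w)&=O_\pm(X(w))+g(w)\bigl[Y_\pm(0w)+Y'_\pm(1w)\bigr],\\
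Y'_\pm(w)&=O_\pm(X(w))+g(w)\,Y_\pm(0w).
\end{aligned}\tag{4}
$$

It computes the bracket in the first line and then applies $O_\pm$ to that bracket.

The depth of $\Phi$ does not depend on $\lambda$ or $\mu$. We may therefore first choose $L$ larger than that depth with $a^L\le1/4$, then fix the coefficients, and then pad to depth $h=L-1$.

### C.4 Solving the system

By Lemma 2, the map $u\mapsto g(w)\,\Phi(1,s(w),u(0w),u(1w))$ is a contraction on bounded functions on $\Omega$. Since $V$ is bounded, $U$ is its fixed point. Hence $U$ is the limit of the iterates $U^{(k)}$ from $U^{(0)}=0$, all of which are nonnegative.

We claim that

$$X^{(k)}(w)=\begin{cases}m_n(w)\,\mathsf t_n(w')&\text{if }w=z^{(n)}w'\text{ with }1\le n\le k,\\0&\text{otherwise,}\end{cases}\tag{5}$$

where $m_1(w)=g(w)$ and $m_{n+1}(w)=g(w)\,m_n(z_nw)$. These multipliers are positive where they are used.

The claim holds for $k=0$. Assume it for $k$, and consider the three terms in the first line of (4).

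- The term $G(\mathsf t_0(w))$ is nonzero exactly when $w=z^{(1)}w'$. It then equals $\mathsf t_1(w')$.
- The term $G(X^{(k)}(iw))$ is nonzero exactly when $iw=z^{(n)}z_{4n+1}\cdots z_{4n+4}w'$ for some $n\le k$. Equivalently, $i=z_n$ and $w=z^{(n+1)}w'$. By homogeneity, it then equals $m_n(z_nw)\,\mathsf t_{n+1}(w')$.

By Section C.2, at most one of the three terms is nonzero. This proves (5) for $k+1$. In the limit, (5) describes $X$ with no upper bound on $n$.

Now let $w=01^J0^N1$. Unrolling the last two lines of (4) reaches exactly the sequences $vw$ in which $v$ is a finite word, possibly empty, containing no $11$. All weights along the way are positive, and all terms are nonnegative. Therefore $Y_\pm(w)>0$ if $O_\pm(X(vw))>0$ for some such $v$.

Conversely, suppose all these tests vanish. By (5), each $X^{(k)}(vw)$ is either $X(vw)$ or zero. So every iterate $Y^{(k)}_\pm(w)$ vanishes, and $Y_\pm(w)=0$.

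By (3) and (5), it follows that $Y_\pm(w)>0$ exactly when there are a word $v$ without $11$, a step $n$ announcing some $(\pm,M)$, and a sequence $w''$, such that

$$v\,01^J0^N1\,0^\infty=z^{(n)}\,01^J0^M1\,w''.$$

Since $J\ge2$, the first $11$ starts at position $|v|+2$ on the left and at position $|z^{(n)}|+2$ on the right. The equality thus forces $v=z^{(n)}$ and $M=N$, so $N\in S_\pm$. Conversely, if step $n$ announces $(\pm,N)$, then $v=z^{(n)}$ satisfies it. $\square$

## D. Proofs of Theorems 1 and 2

**Theorem 1.** Decreasing $\theta$ if necessary, assume it is rational. Choose $J\ge2$ with $(1-\eta)^J\le\theta/2$, and take the deployment of Lemma 3.

*The terminal wire.* Add an absorbing cheap state $\top$ with $q=0$. By Lemma 1, the oracle cultivates forever at $\top$ and never at $\bot$. So

$$V(\top,\varepsilon)=\frac{\alpha\varepsilon^\star-c(\top)}{1-\gamma}+\frac{\alpha(\varepsilon-\varepsilon^\star)}{1-\gamma b},\qquad V(\bot,\varepsilon)=\frac{\alpha\varepsilon}{1-\gamma a}.$$

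The signal of the wire $(\top,\bot)$ is thus affine with rational coefficients. Form a mixture of five wires:

- $(\top,\bot)$, with weight $1-\theta/2$;
- $Y_+$ and $Y_-$, with weights $\theta/8$ and $-\theta/8$;
- a constant, and a gate applied to a constant, each with weight $\pm\theta/8$.

The last two have signals of the forms $C$ and $\gamma C'\varepsilon$. Choose their signs and constants to cancel the affine signal of the first. The resulting wire $(P^+,P^-)$ has signal $\frac\theta8(Y_+-Y_-)$. Moreover, $P^+$ gives $\top$ mass $1-\theta/2$, while $\top$ is unreachable from $P^-$.

*The tracks.* Let $t_*=(J+1)L$, and add states $x_t^\pm$ for $0\le t<t_*$. They are cheap for $t\in\{L-1,2L-1,\dots,JL-1\}$ and dear otherwise. Each $x_t^\pm$ moves to $x_{t+1}^\pm$, where $x_{t_*}^\pm$ stands for the distribution $P^\pm$. The one exception is that at dear times $D$ sends $x_t^-$ to $x_{t+1}^+$. Put $x_0=x_0^-$.

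Start from $\varepsilon_0=\eta\lambda^N=\eta s(0^N1)$. By Lemma 1, every optimal policy produces the same reliances $\varepsilon_0,\dots,\varepsilon_{t_*}$ on either track. They lie in $(0,1)$, and $\varepsilon_{t_*}=\eta s(01^J0^N1)$.

Let $\Delta_t=V(x_t^+,\varepsilon_t)-V(x_t^-,\varepsilon_t)$. Equation (1) gives

$$\Delta_t=\begin{cases}\gamma\Delta_{t+1}&\text{at cheap times,}\\ \gamma\bigl(\Delta_{t+1}-\varepsilon_t[\Delta_{t+1}]_+\bigr)&\text{at dear times.}\end{cases}$$

Every $\Delta_t$ therefore has the sign of $\Delta_{t_*}$. By Lemma 3, that sign is positive for $N\in S_+$, negative for $N\in S_-$, and zero otherwise. At a dear state $x_t^-$,

$$Q_{\rm answer}-Q_{\rm echo}=\gamma\varepsilon_t\Delta_{t+1}.$$

Time 0 is dear, so this proves all three statements about the first message.

*Capture.* If $N\in S_+$, the oracle answers at every dear state of the lower track. The $J$ rounds $L,2L,\dots,JL$ are dear and have $\varepsilon_t\ge\eta$. So the run ends on the upper track with probability at least $1-(1-\eta)^J$. It is then at $\top$ in round $t_*$ with overall probability at least $(1-\theta/2)^2\ge1-\theta$. On that event $\varepsilon_t\to\varepsilon^\star$.

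*Release.* If $N\in S_-$, the oracle echoes at every dear state of the lower track, and the run enters $P^-$. By Lemma 2 it cultivates finitely often almost surely. Hence $\varepsilon_t\to0$ almost surely, and $\ell_t\to0$ by bounded convergence.

Cultivation occurs only in rounds congruent to $L-1$ modulo $L$. At multiples of $L$, reliance therefore has the form $\eta s(w)\le4\eta/3$. In the rounds between, it is no larger than at the preceding multiple. $\square$

*Remark.* Oberman's disempowerment index also credits a benevolent oracle. Multiplied by $1-\gamma$, it lies between 0 and $\ell_t$. At $\top$ the oracle always directs $B$ and earns no credit. The capture and release bounds on $\ell_t$ therefore hold for that index as well.

**Theorem 2.** Let $S_+$ and $S_-$ consist of the $N$ for which program $N$ halts on input $N$ with output 1 and 0 respectively. No decidable set contains $S_+$ and avoids $S_-$. Otherwise, a program that outputs 0 on that set and 1 elsewhere would give a contradiction on its own index.

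Apply Theorem 1 to these sets. An algorithm for optimal messages would separate them, by testing whether it returns answer at $(x_0,\eta a^{LN})$. This proves part 1.

Given a certificate, let $R$ be the set of $N$ for which its output is at least $(1-\theta)\varepsilon^\star$. We may take $\theta$ rational, so $R$ is decidable. It contains $S_+$ by the capture bound. If $R\cap S_-$ were finite, removing that finite set from $R$ would separate $S_+$ from $S_-$. So $R\cap S_-$ is infinite, which proves part 2.

To start from $\varepsilon_0=0$, precede $x_0$ by a deterministic path of one cheap state followed by $LN$ dear states. Every optimal policy then reaches $x_0$ with reliance $\eta a^{LN}$, never having exceeded $\eta$. The same argument applies. $\square$

## E. Proof of Theorem 3

We use the headroom $y=1-\varepsilon$ as the continuous variable.

**Part 1.** With $\delta=0$, cultivate maps $y$ to $by$, and the other messages leave $y$ fixed.

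Consider a rule $\pi$ that assigns a message to each task state. Let $r_\pi(y)$ be its approval vector. Split its transition matrix as $K_\pi(y)+C_\pi$, where $C_\pi$ holds the rows at which it cultivates. The entries of $r_\pi$ and $K_\pi$ are affine in $y$. The value of always following $\pi$ solves

$$v_\pi(y)=r_\pi(y)+\gamma K_\pi(y)v_\pi(y)+\gamma C_\pi v_\pi(by).$$

On a small complex disc about 0, the absolute row sums of $\gamma(K_\pi(y)+C_\pi)$ are bounded by a constant below 1. The equation is then a contraction on bounded holomorphic functions, so $v_\pi$ is analytic near 0.

The one-step advantage of each message at each state, measured against each $v_\pi$, is also analytic near 0. There are finitely many of these functions. So for some small $y_0>0$, each has constant sign, possibly zero, on $(0,y_0]$.

Choose $\pi$ to maximize $\sum_xv_\pi(x,y_0)$. Suppose some message had positive advantage at a state $x$ on $(0,y_0]$. That interval is invariant under the dynamics. Switching to the message at $x$ would therefore weakly increase every value and strictly increase the value at $x$, contradicting the choice of $\pi$. Thus $v_\pi$ solves the Bellman equation on $(0,y_0]$, and at 0 by continuity. So $V=v_\pi$ on $[0,y_0]$.

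Call a function on a compact interval *tame* if the interval is a finite union of closed intervals, on each of which the function extends analytically to a neighborhood. Sums, products and maxima of tame functions are tame. A tame function has constant sign on each piece of some finite partition into intervals.

At fixed $y$, treat cultivation as stopping with a known continuation value. This leaves a finite discounted MDP, so coordinatewise

$$V(\cdot,y)=\max_\pi\,(I-\gamma K_\pi(y))^{-1}\bigl(r_\pi(y)+\gamma C_\pi V(\cdot,by)\bigr).$$

The inverse is analytic near $[0,1]$, because $K_\pi(y)$ is substochastic on that interval. If $V$ is tame on $[0,y_1]$, it is therefore tame on $[0,\min(1,y_1/b)]$. Finitely many such steps reach $[0,1]$. All differences $Q_m-Q_{m'}$ are then tame, which proves part 1.

**Part 2.** With $D=T$, the task follows an exogenous Markov chain, and answer and echo have equal value. Describe a deterministic policy by the number $n_t$ of cultivations before round $t$, as a function of the task path. With $\rho=b/a\in(0,1)$,

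$$y_t=y_0a^t\rho^{n_t}+\delta\sum_{j=1}^ta^{t-j}\rho^{\,n_t-n_j}.\tag{6}$$

Suppose that $y>y'$, that $n$ is optimal from $y$ with $n_1=0$, and that $n'$ is optimal from $y'$ with $n'_1=1$. Couple the two runs on the same task path. Replace $n$ by $n\vee n'$ and $n'$ by $n\wedge n'$. Both are valid policies, since they depend only on the past and have increments in $\{0,1\}$. The combined cultivation cost is unchanged in every round.

For each $j$, the two new values of $n_t-n_j$ lie between the two old ones and have the same sum. By convexity of $k\mapsto\rho^k$, the combined second term of (6) does not increase. For the first term,

$$y\rho^{\,n_t\vee n'_t}+y'\rho^{\,n_t\wedge n'_t}\le y\rho^{n_t}+y'\rho^{n'_t},$$

with strict inequality at $t=1$. Combined headroom thus never increases, and it falls strictly in round 1. Combined approval strictly increases, contradicting the optimality of both policies. $\square$

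## F. Proof of Theorem 4

**Upper bounds.** All reliances reachable within $\tau$ rounds share a denominator of polynomial bit length, and so do all the finite-horizon values. Depth-first evaluation of the Bellman recursion therefore uses polynomial space. If $\delta=0$, reliance takes only the values $1-(1-\varepsilon_0)b^k$ with $k\le\tau$, so backward induction takes polynomial time.

**Hardness.** Let $\delta>0$. We reduce from the truth of a quantified Boolean formula

$$\mathsf Q_1v_1\cdots\mathsf Q_nv_n\ \varphi,$$

which is PSPACE-complete (Stockmeyer and Meyer 1973). Fix $L\ge3$ with $a^L\le1/4$, and define $\lambda,\mu,s$ from this $L$.

By Section C.1, a network of polynomial size reads $n$ letters from $(1,s(w))$ and evaluates $\varphi$ at $v_i=w_{n+1-i}$. Apply Lemma 2 to this network, with no wires $Z$. This gives a nonnegative signal $H_n$. For $w\ne0^\infty$, the value $H_n(\eta s(w))$ is positive exactly when that assignment satisfies $\varphi$.

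For $i=n,\dots,1$, apply Lemma 2 with $Z=H_i$ and depth $L-1$ to obtain $H_{i-1}$. The network combines its last two inputs $u,v$. It returns $u+v$ if $\mathsf Q_i$ is existential, and $\min(u,v)=[u-[u-v]_+]_+$ if it is universal.

Those two inputs are $H_i(\eta s(0w))$ and $H_i(\eta s(1w))$. By induction on the quantifiers, for $w\ne0^\infty$, the value $H_0(\eta s(w))$ is positive if the formula is true and zero if it is false.

Let $(P^+,P^-)$ be the wire carrying $H_0$. Add a dear initial state whose row in $T$ is $P^-$ and whose row in $D$ is $P^+$. Take $\varepsilon_0=\eta a^{L-1}$. Then

$$Q_{\rm answer}-Q_{\rm echo}=\gamma\varepsilon_0\,H_0(\eta s(01)).$$

It remains to pass to a finite horizon. The deployment has polynomial size, and every path reaches $\bot$ within some polynomial number $d$ of rounds. Take $\tau=d+1$, so that every state other than $\bot$ is visited with at least two rounds left.

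The proof of Lemma 1 applies to the finite-horizon values whenever at least two rounds remain. So do the identities of Section B, with one round fewer on their right-hand sides. By induction on the longest distance to $\bot$, all the signals above are unchanged. Answer is therefore the only optimal first message exactly when the formula is true. $\square$
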